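\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
\LARGE\textbf{Convergence of the Exponentially Weighted Quantile Estimator When the Conditional Expectations Are Unknown}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hammer, Yazidi and Rue showed that a generalized Exponentially Weighted Average (EWA) of observations converges to a prescribed quantile, provided that the exact conditional expectations above and below the current estimate are available. Their algorithm, QEWA, estimates these expectations online with a second step size, and is not covered by their theorem. In this paper we prove that QEWA itself converges. The result holds for every quantile level, every starting point and every fixed ratio of the two step sizes, and also when the ratio tends to zero. It needs a finite mean and mild conditions on the density, but no projection and no compact support. The main step is a global stability theorem for the three-dimensional mean dynamics.

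For streams with finite variance we also find the limiting normal distribution of the error, and show that an average of the QEWA iterates is asymptotically as accurate as the sample quantile.
\end{abstract}

\section{Introduction}

This paper is about estimating a quantile of a data stream while storing only a few numbers. Such estimates are used to monitor response times, financial risk and the errors of forecasting models.

Let $X_0,X_1,\ldots$ be the stream, let $q\in(0,1)$ be the level of interest, and put $p=1-q$. The classical incremental estimators only ask on which side of the current estimate a new observation falls. Hammer, Yazidi and Rue \cite{HYR} proposed to use the distance as well:
\begin{align}
\label{eq:Q}
\begin{split}
\Qh_{n+1}&=\Qh_n+\lambda a_n(X_n-\Qh_n)\hspace{15.5mm}\text{if }X_n>\Qh_n,\\
\Qh_{n+1}&=\Qh_n-\lambda(1-a_n)(\Qh_n-X_n)\hspace{6mm}\text{if }X_n\le\Qh_n,
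\end{split}
\qquad\qquad a_n=\frac{qv_n}{pu_n+qv_n}.
\end{align}
Here $u_n$ and $v_n$ are the distances from $\Qh_n$ to the conditional expectations of the stream above and below $\Qh_n$. Their main theorem \cite[Theorem 1]{HYR} says that, on a stationary stream, $\Qh_n$ tends to the $q$ quantile as $\lambda\to0$ and $n\lambda\to\infty$.

The theorem takes $u_n$ and $v_n$ to be exact. As its authors point out, this rule cannot be run, because the conditional expectations depend on the unknown distribution. Their QEWA algorithm replaces $u_n$ and $v_n$ by EWAs with a second step size $\gamma$, and this is the algorithm used in their experiments. The replacement creates a feedback loop: the quantile estimate determines what the two averages measure, and the averages determine where the quantile estimate moves. Moreover, the recommended tuning is $\gamma\ll\lambda$, so the averages lag far behind the values that the theorem assumes.

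We prove the convergence theorem for QEWA itself, and we also remove the compact state space required by the earlier proof. We know of no previous convergence proof for this algorithm.

Section \ref{sec:rel} reviews earlier work. Section \ref{sec:main} states the convergence theorem and the stability result behind it. Section \ref{sec:err} gives the distribution of the estimation error. The proofs are in the appendices.

\section{Related Work}
\label{sec:rel}

Incremental quantile estimation goes back to Robbins and Monro \cite{RM} and Tierney \cite{Tierney}. For a constant step size, Wei et al.\ \cite{Wei1} proved a central limit theorem for the Robbins--Monro quantile recursion at rational levels. The later paper \cite{Wei2} covers all levels and quantile regression, with finite-sample bounds for the last iterate and for averages taken after a burn-in. These recursions are subgradient methods for a convex loss and use only the sign of the residual.

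The proof in \cite{HYR} applies a theorem of Norman \cite{Norman} on scalar Markov processes with a compact state space. QEWA was subsequently used to track several quantiles jointly \cite{HYR2}. If $a_n$ is frozen, Eq.~\eqref{eq:Q} estimates an expectile \cite{NP}. Lee, Zummo and Wu \cite{Lee} give the limit theory of that recursion, which is a contraction. The idea of reaching a quantile by tuning the level of an expectile appears in Efron \cite{Efron}.

Bardou, Frikha and Pag\`es \cite{BFP} and Bercu, Costa and Gadat \cite{BCG} estimate a quantile together with the conditional expectation above it. In their basic recursions the quantile update does not use the estimated expectation, so there is no loop. General results on constant step sizes take global stability as a hypothesis. For example, Zhang and Xie \cite{ZX} assume a contractive mean operator. For QEWA, global stability is what has to be proved.

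We borrow several standard tools. The passage to a differential equation is the ODE method \cite{KY}, with two time scales as in \cite{Borkar}. Multiplying by a velocity to eliminate an unknown nonlinearity, and exploiting its monotonicity, are ideas from absolute stability theory \cite{Popov, ZF}. Our use of drift and last-exit times is in the spirit of \cite{PR}, and the local analysis follows \cite{Pflug, PJ}. The new ingredients are the weighted inequalities in Appendix \ref{app:ode} and the drift function in Appendix \ref{app:main}.

\section{Quantile Estimator Using Estimated Conditional Expectations}
\label{sec:main}

Let $X,X_0,X_1,\ldots$ be independent with distribution function $F$, and write $\Fb=1-F$. Throughout we assume the following.
\begin{itemize}
\item[(A)] $E|X|<\infty$, the distribution has a bounded density $f$ with $|x|f(x)\to0$ as $|x|\to\infty$, and $F(x)=q$ has a unique solution $Q$.
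\end{itemize}
QEWA consists of Eq.~\eqref{eq:Q} and the updates
\begin{align}
\label{eq:uv}
\begin{split}
u_{n+1}&=(1-\gamma)u_n+\gamma(X_n-\Qh_n),\quad v_{n+1}=v_n\qquad\text{if }X_n>\Qh_n,\\
v_{n+1}&=(1-\gamma)v_n+\gamma(\Qh_n-X_n),\quad u_{n+1}=u_n\qquad\text{if }X_n\le\Qh_n.
\end{split}
\end{align}
This is the algorithm of \cite[Section 4]{HYR} in the variables $u_n=\widehat\mu_n^+-\Qh_n$ and $v_n=\Qh_n-\widehat\mu_n^-$.\footnote{In the printed algorithm, the indicator in the weight $\widehat b_{n+1}$ refers to $x_n$. We read it as $x_{n+1}$, in agreement with the definition of the weight in Section 3 of that paper.} The targets of the two averages are
\[
u_*=E(X-Q\mid X>Q),\qquad v_*=E(Q-X\mid X\le Q).
\]

\begin{theorem}
\label{thm:main}
Assume (A). Fix any $\Qh_0\in\R$, $u_0>0$, $v_0>0$ and $\bar\rho<\infty$. Under the updates in Eqs.~\eqref{eq:Q} and \eqref{eq:uv},
\[
(\Qh_n,u_n,v_n)\longrightarrow(Q,u_*,v_*)\quad\text{in probability}
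\]
whenever $\lambda\to0$ and $n\gamma\to\infty$ with $0<\gamma\le\bar\rho\lambda$.
\end{theorem}

\noindent The proof is given in Appendix \ref{app:main}.

\textit{Remark 1:} For a fixed ratio $\gamma/\lambda$, the limit is the same as in \cite{HYR}. There is no upper restriction on $n$. When $\gamma/\lambda\to0$, the condition $n\gamma\to\infty$ cannot be dropped, since $u_n\ge(1-\gamma)^nu_0$.

\textit{Remark 2:} A finite mean is needed even to define $u_*$ and $v_*$. Assumption (A) covers the normal and $\chi^2$ distributions used in \cite{HYR}, as well as uniform and lognormal distributions, and Pareto and Student distributions with finite mean. The density may be discontinuous or multimodal, and its support may have gaps.

\subsection{Connection to the Mean Dynamics}

Put $G_+(x)=E(X-x)_+$ and $G_-(x)=E(x-X)_+$, so that $G_+'=-\Fb$ and $G_-'=F$. Let
\[
b(x,a)=aG_+(x)-(1-a)G_-(x),\qquad\rho=\gamma/\lambda.
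\]
If one update takes time $\gamma$, the expected motion of $(\Qh_n,u_n,v_n)$ is
\begin{equation}
\label{eq:ode}
\rho\dot x=b(x,a),\qquad\dot u=G_+(x)-\Fb(x)u,\qquad\dot v=G_-(x)-F(x)v,\qquad a=\frac{qv}{pu+qv}.
\end{equation}
For $\rho=0$ the first equation is a constraint, saying that $x$ is the expectile of level $a$.

\begin{theorem}
\label{thm:ode}
Assume (A) and let $0\le\rho<\infty$. The only solution of Eq.~\eqref{eq:ode} that is defined for all $t\in\R$ and stays in a compact subset of $\R\times(0,\infty)^2$ is the constant $(Q,u_*,v_*)$.
\end{theorem}

\noindent In particular, no choice of $F$, $q$ and $\rho$ produces a limit cycle. The proof, in Appendix \ref{app:ode}, compares the energy dissipated by the motion of $x$ with the energy that the lagging average $v$ can return. With a suitable weight, one and the same expression bounds the first from below and the second from above.

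\section{Distribution of the Estimation Error}
\label{sec:err}

Let $I(\cdot)$ be the indicator function, and put $f_*=f(Q)$,
\[
a_*=\frac{qv_*}{pu_*+qv_*},\quad c_*=\frac{u_*v_*}{pu_*+qv_*},\quad\sigma_+^2=\mathrm{Var}(X\mid X>Q),\quad\sigma_-^2=\mathrm{Var}(X\mid X\le Q),
\]
\[
g(z)=z+a_*p\,\frac{z+\rho f_*u_*}{z+\rho p}+(1-a_*)q\,\frac{z+\rho f_*v_*}{z+\rho q}.
\]

\begin{theorem}
\label{thm:clt}
In addition to (A), assume that $EX^2<\infty$, that $f$ is Lipschitz near $Q$, and that $f_*>0$. Fix the initial values and $\rho=\gamma/\lambda>0$. Let $\lambda\to0$ and $n\lambda/\log(1/\lambda)\to\infty$.
\begin{enumerate}
\item[(i)] $(\Qh_n-Q)/\sqrt\lambda$ converges in distribution to a centered normal variable with variance
\[
\frac1{2\pi}\int_{-\infty}^\infty\left(c_*^2pq+\frac{a_*^2p\sigma_+^2\,\omega^2}{\omega^2+\rho^2p^2}+\frac{(1-a_*)^2q\sigma_-^2\,\omega^2}{\omega^2+\rho^2q^2}\right)\frac{d\omega}{|g(i\omega)|^2}.
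\]
\item[(ii)] If also $N\lambda\to\infty$ and $N\lambda^2\to0$, then
\[
\sqrt N\left(\frac1N\sum_{k=n}^{n+N-1}\Qh_k-Q\right)=\frac1{f_*\sqrt N}\sum_{k=n}^{n+N-1}\bigl(q-I(X_k\le Q)\bigr)+o_P(1).
\]
The limit is therefore centered normal with variance $q(1-q)/f_*^2$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix \ref{app:clt}.

\textit{Remark 3:} The expansion in (ii) is the Bahadur representation of the sample quantile \cite{Bahadur}. It contains neither $\sigma_+^2$ nor $\sigma_-^2$. The sizes of the residuals add noise to each update, but in the long run the fluctuations of $u_n$ and $v_n$ cancel this noise. The burn-in can be made negligible, for instance with $\lambda=N^{-2/3}$ and $n=\lceil N^{3/4}\rceil$.

\section{Closing remarks}

The exact conditional expectations can be removed from the convergence theorem of \cite{HYR}. Three stored numbers suffice, and no separation between the two step sizes is needed.

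Like the original theorem, our results concern a stationary stream. They do not cover the limit $\gamma/\lambda\to\infty$ or distributions with atoms. Error bounds for a drifting distribution would be a natural next step, since they would indicate how $\lambda$ and $\gamma$ should be chosen.

\appendix

\section{Proof of Theorem \ref{thm:ode}}
\label{app:ode}

We begin with three observations. First, the reflection $X\mapsto-X$ exchanges $(q,u,a)$ with $(p,v,1-a)$ and preserves the form of the equations.

Second, $b(x,a)$ increases in $a$, and its slope in $x$ lies in $[-1,-\min(a,1-a)]$. It therefore has a unique zero $x=m(a)$. The function $m$ is increasing and locally Lipschitz, with values in the open interval $\mathcal S=\{0<F<1\}$. Along a solution as in the theorem, $a\in[a_0,1-a_0]$ for some $a_0>0$. Hence $x\in[m(a_0),m(1-a_0)]$: this is immediate for $\rho=0$, and for $\rho>0$ a solution outside this interval would be unbounded backward in time. So $F$, $\Fb$, $G_+$ and $G_-$ stay bounded away from zero.

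Third, a solution with constant $x$ is the equilibrium. Indeed, boundedness forces $u=G_+/\Fb$ and $v=G_-/F$, and then $b=0$ gives $F(x)=q$.

\begin{proof}[Proof for $\rho>0$]
By reflection we may assume $q\ge p$. Define the following functions of $x\in\mathcal S$:
\[
\nu=\frac{G_-}{G_+},\qquad s=\frac{\rho\nu}{1+\rho+\rho\nu},\qquad w(x)=\exp\int_Q^x\frac{sF}{G_-},\qquad\psi=\frac w{G_-}.
\]
Note that $0<s<1$ and
\begin{equation}
\label{eq:s}
\rho\bigl((1-s)\nu-s\bigr)=s.
\end{equation}
Along the solution put $j=\dot x/G_-$ and $\theta=\log(a/(1-a))$. Then
\[
\psi\dot x=wj,\qquad\dot w=sFjw,\qquad\dot\psi=-(1-s)Fj\psi,\qquad\dot\theta=\frac{\dot v}v-\frac{\dot u}u.
\]

\textit{Step 1: a lower bound on the dissipation.} Let $a^\circ=G_-/(G_++G_-)$, so that $b(x,a^\circ)=0$. The equation $\rho\dot x=b$ gives
\[
\frac a{a^\circ}=1+\rho j>0,\qquad\frac{1-a}{1-a^\circ}=1-\rho\nu j>0.
\]
Put $L_+=-\rho^{-1}\log(1-\rho\nu j)$, $L_-=\rho^{-1}\log(1+\rho j)$ and
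\[
H=\frac1\rho\int_{a^\circ}^a\frac{b(x,\alpha)}{\alpha(1-\alpha)}\,d\alpha=G_+L_+-G_-L_-\ge0.
\]
The integrand vanishes at the lower limit, so $\dot H=\dot x\dot\theta-\dot x(\Fb L_++FL_-)$. Since $jL_+\ge0$,
\begin{align*}
\psi\dot x\dot\theta-\frac d{dt}(\psi H)&=wFj\left(\frac{1-s}\nu L_++sL_-\right)+w\Fb jL_+\\
&\ge wFj^2\int_0^1\left(\frac{1-s}{1-r\rho\nu j}+\frac s{1+r\rho j}\right)dr.
\end{align*}
The denominators are positive. By Eq.~\eqref{eq:s}, their average over $r$ with weights $1-s$ and $s$ is $1-sj/2$. This number is thus positive, and Jensen's inequality gives
\begin{equation}
\label{eq:lower}
\psi\dot x\dot\theta\ge\frac d{dt}(\psi H)+J,\qquad\text{where }J=\frac{wFj^2}{1-sj/2}\ge0.
\end{equation}

\textit{Step 2: an upper bound on the feedback through $v$.} Let
\[
B(x,v)=\frac{G_-(x)}{F(x)v}-1,\qquad\phi(B)=B-\log(1+B),\qquad K=w\phi(B)\ge0.
\]
Then $\dot v/v=FB$ and $\psi\dot x\dot v/v=wFjB$. We claim that for $t_0<t_1$,
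\begin{equation}
\label{eq:upper}
\int_{t_0}^{t_1}\psi\dot x\,\frac{\dot v}v\,dt\le K(t_0)+\int_{t_0}^{t_1}J\,dt.
\end{equation}
Because $F$ is Lipschitz, for almost every $t$ we have
\[
\frac d{dt}\phi(B)=B\Bigl(Fj-FB-\frac d{dt}\log F(x)\Bigr).
\]
Suppose that $jB\ge0$ at such a time. Then $B\frac d{dt}\log F(x)\ge0$, since $F$ is nondecreasing. Also $j\phi(B)\le jB^2/2$, since $\phi(B)\le B^2/2$ for $B\ge0$ and $\phi(B)\ge B^2/2$ for $B\le0$. Therefore
\begin{equation}
\label{eq:contact}
wFjB+\dot K\le wF\bigl(2jB-(1-sj/2)B^2\bigr)\le J\qquad\text{a.e.\ on }\{jB\ge0\}.
\end{equation}

To handle the other times, take a component $(r_0,r_1)$ of the open set $\{t\in(t_0,t_1):B\ne0\}$. If $B>0$ on it, let $\bar x(t)=\max_{[r_0,t]}x$ and $\widetilde B=\max(B,0)$. If $B<0$ on it, let $\bar x(t)=\min_{[r_0,t]}x$ and $\widetilde B=\min(B,0)$. In the first case $v$ increases and in the second it decreases. In both cases, $|\widetilde B(y,v(t))|$ is nonincreasing in $t$ for each fixed $y$. Define
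\[
\Gamma(t)=\int_{x(t)}^{\bar x(t)}\psi(y)F(y)\widetilde B(y,v(t))\,dy+w(\bar x(t))\,\phi\bigl(\widetilde B(\bar x(t),v(t))\bigr).
\]
This function is Lipschitz and nonnegative, and it equals $K$ whenever $x=\bar x$.

On the open set $\{x\ne\bar x\}$ the function $\bar x$ is locally constant, so $\dot\Gamma\le-\psi FB\dot x=-wFjB$ almost everywhere. At almost every point of $\{x=\bar x\}$ we have $\dot\Gamma=\dot K$ and $\dot x=\dot{\bar x}$. There $jB\ge0$, and Eq.~\eqref{eq:contact} applies. Hence $wFjB+\dot\Gamma\le J$ almost everywhere on the component, and
\[
\int_{r_0}^{r_1}wFjB\,dt\le K(r_0)+\int_{r_0}^{r_1}J\,dt.
\]
Here $K(r_0)=0$ unless $r_0=t_0$. Summing over the components proves Eq.~\eqref{eq:upper}.

\textit{Step 3: combining the bounds.} From Eq.~\eqref{eq:ode},
\[
\Bigl(\frac1p-\frac1q\Bigr)\frac{\dot v}v-\frac{\dot\theta}p=\frac{\dot u}{pu}-\frac{\dot v}{qv}=\rho\dot x\Bigl(\frac1{pu}+\frac1{qv}\Bigr)+\frac{F(x)-q}{pq}.
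\]
Multiply by $\psi\dot x$ and integrate. On the right, the first term becomes nonnegative and the second becomes a total derivative. On the left, apply Eqs.~\eqref{eq:lower} and \eqref{eq:upper}, using $1/p\ge1/q$. With
\[
\Phi=\frac{\psi H}p+\frac1{pq}\int_Q^x\psi(y)(F(y)-q)\,dy\ge0
\]
we obtain
\begin{equation}
\label{eq:key}
\frac1q\int_{t_0}^{t_1}J\,dt\le\Phi(t_0)-\Phi(t_1)+\Bigl(\frac1p-\frac1q\Bigr)K(t_0).
\end{equation}
The right side is bounded, and $J$ is at least a positive constant times $\dot x^2$. So $\int_\R\dot x^2\,dt<\infty$.

By the Arzel\`a--Ascoli theorem, the translates of the solution along some sequence $t_0\to-\infty$ converge locally uniformly. The limit is a solution with constant $x$, hence the equilibrium. Both $\Phi$ and $K$ are continuous functions of the state that vanish there. Letting $t_0\to-\infty$ along this sequence in Eq.~\eqref{eq:key} gives $J\equiv0$. Thus $x$ is constant, and the solution is the equilibrium.
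\end{proof}

\begin{proof}[Proof for $\rho=0$]
The constraint says that $G_+(x)/(pu)$ and $G_-(x)/(qv)$ have a common value, which we call $1+\beta$. For $v>0$ let $y(v)$ be the unique solution of $G_-(y)/v+F(y)=2q$, and put $\zeta_-(v)=F(y(v))-q$. The function $\zeta_-$ is continuous and nondecreasing, and it vanishes only at $v_*$. Since $F$ and $G_-$ are both nondecreasing,
\[
0\le\bigl(F(x)-F(y(v))\bigr)\frac{G_-(x)-G_-(y(v))}v=\bigl(F(x)-q-\zeta_-\bigr)(q\beta+\zeta_-).
\]
As $\dot v/v=q\beta-(F(x)-q)$, this is the first of the inequalities
\[
\zeta_-(v)\frac{\dot v}v\le q\beta(F(x)-q)-\zeta_-(v)^2,\qquad\zeta_+(u)\frac{\dot u}u\le-p\beta(F(x)-q)-\zeta_+(u)^2.
\]
The second, and the function $\zeta_+$, are obtained by reflection. Consequently
\[
W=\frac1q\int_{v_*}^v\zeta_-(r)\frac{dr}r+\frac1p\int_{u_*}^u\zeta_+(r)\frac{dr}r
\]
satisfies $\dot W\le-\zeta_-^2/q-\zeta_+^2/p$. Since $W$ is bounded along the solution, $(u,v)\to(u_*,v_*)$ along a sequence $t\to-\infty$. Now $W$ is nonincreasing in time, vanishes at $(u_*,v_*)$ and is positive elsewhere. Hence $(u,v)\equiv(u_*,v_*)$, and the constraint gives $x\equiv Q$.
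\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first show that the algorithm stays away from degenerate states, however long it runs. All limits are taken as in Theorem \ref{thm:main}. Constants $C$ do not depend on $\lambda$, $\gamma$ or $n$.

\begin{lemma}
\label{lem:tight}
There is a constant $C_0$ such that, for every fixed $t$, with probability tending to one,
\[
C_0^{-1}\le u_k,v_k\le C_0\quad\text{and}\quad\rho|\Qh_k|\le C_0\qquad\text{for all }|k-n|\le t/\gamma.
\]
\end{lemma}

\begin{proof}
We may assume $Q=0$, $\bar\rho\ge1$, $\lambda,\gamma\le1/2$, and $f=0$ outside $\mathcal S$. Fix $d>0$ with $\pm d\in\mathcal S$, and put
\[
\mu=E|X|,\qquad\pi_0=\min(F(-d),\Fb(d))\le\min(p,q),\qquad\eta=\pi_0/(4\mu).
\]
Choose $M$ with $(M\pi_0-1)d\pi_0\ge1+\mu$. A constant $c>0$ and points $x_-\le-d$ and $x_+\ge d$ in $\mathcal S$ will be chosen in Step 2. For a state $(x,u,v)$, let $D=pu+qv$ and $h(u)=(\log(c/u))_+$, and define
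\begin{gather*}
R_+=\frac{\rho(x-x_+)_+}u,\qquad R_-=\frac{\rho(x_--x)_+}v,\qquad T_+=R_++2h(u),\qquad T_-=R_-+2h(v),\\
T_1=\log(1+D)+\eta\rho\log(1+|x|),\qquad T=T_1+M(T_++T_-).
\end{gather*}
A bound on $T$ implies bounds of the required form. We write $(x',u',v')$ for the state after an update with observation $X$, and $\Delta$ for the resulting increments. Let $U=\{X>x\}$ and $y=|X-x|$.

Steps 1 to 4 produce constants $\kappa>0$ and $T_0$ with the following property. For small $\lambda$ and every state, there is a random variable $\xi\ge\Delta T$ such that
\begin{equation}
\label{eq:drift}
E\xi\le-\kappa\gamma\ \text{ if }T>T_0,\qquad E\xi^2\le o(\gamma)(1+T)\ \text{ uniformly in the state.}
\end{equation}
By reflection it suffices to prove this for $x\ge0$.

\textit{Step 1: the term $T_1$.} Put $\ell=\min(y,x)I(U^c)$, so that $y\le|X|+\ell$. We have $\Delta D\le\gamma y-\gamma D\bigl((1-a)I(U)+aI(U^c)\bigr)$. Also, $x'<0$ is possible only if $2\lambda|X|>x$, and then $|x'|\le\lambda|X|$. Hence
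\[
\Delta|x|\le\lambda\bigl(a|X|+|X|I(2\lambda|X|>x)-(1-a)xI(X\le0)\bigr).
\]
Concavity of the logarithm gives
\begin{equation}
\label{eq:T1}
\Delta T_1\le\gamma\frac{1+|X|+\ell}{1+D}+\gamma\chi,
\end{equation}
where
\[
\chi=-(1-a)I(U)-aI(U^c)+\eta\Bigl(a|X|+|X|I(2\lambda|X|>x)-\frac{(1-a)x}{1+x}I(X\le0)\Bigr).
\]
For $x\le d$ we have $E\chi\le-\pi_0+2\eta\mu=-\pi_0/2$. For $x>d$ we have $E\chi\le-a\pi_0/2-(1-a)\eta\pi_0d/(1+d)+o(1)$. Thus $E\chi\le-2\kappa$ for small $\lambda$, with a constant $\kappa>0$ that does not depend on $c$ or $x_\pm$.

\textit{Step 2: the terms $T_\pm$.} In this step $x$ may have either sign. On $U^c$, the value $u$ is unchanged and $R_+$ does not increase. On $U$, we have $u'\ge(1-\gamma)u$, and the numerator of $R_+$ grows by at most $\gamma\tilde y$, where $\tilde y=(X-\max(x,x_+))_+$. Therefore
\begin{equation}
\label{eq:R}
\Delta R_+\le2\gamma R_+I(x<X<x+u)+\frac{\gamma\tilde y}{u'},\qquad(\Delta h(u))_+\le2\gamma I(x<X<x+c).
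\end{equation}
If $u'\ge c$, then $\gamma\tilde y/u'\le\gamma(X-x_+)_+/c$. If $u'<c$, then on $U$ the bound $\tilde y\le(y-u)_++uI(X>x_+)$ gives
\[
\frac{\gamma\tilde y}{u'}\le\frac{(u'-u)_+}{u'}+2\gamma I(X>x_+)\le(-\Delta h(u))_++2\gamma I(X>x_+).
\]
It follows that
\begin{equation}
\label{eq:Tplus}
\Delta T_+\le\gamma\omega_+-(-\Delta h(u))_+,
\end{equation}
where
\[
\omega_+=2R_+I(x<X<x+u)+4I(x<X<x+c)+2I(X>x_+)+(X-x_+)_+/c.
\]
Moreover,
\[
E\omega_+\le2\bar\rho\sup_{r>x_+}(r-x_+)f(r)+4c\sup f+2\Fb(x_+)+G_+(x_+)/c.
\]
By (A), this is as small as we wish if we first take $c$ small and then move $x_+$ toward the right end of $\mathcal S$. The reflected bounds hold for $T_-$, with a variable $\omega_-$. We fix $c$ and $x_\pm$ so that $ME(\omega_++\omega_-)\le\kappa/2$.

\textit{Step 3: the drift.} Fix $\delta>0$ so small that $\Fb(x_++2\delta)\ge\delta$ and $F(x_--2\delta)\ge\delta$. In each of two cases we find a variable $\chi'$ with
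\begin{equation}
\label{eq:total}
\Delta T\le\gamma\bigl(\chi+\chi'+M\omega_++M\omega_-\bigr).
\end{equation}

Suppose first that $x\ge x_++\delta$. For small $\lambda$ we have $\lambda\ell\le\lambda x\le x-x_+$. So on $U^c$,
\begin{equation}
\label{eq:cancel}
\Delta T_+=\Delta R_+\le-\gamma(1-a)\ell/u=-\gamma p\ell/D.
\end{equation}
Since $\ell\ge d\,I(X\le0)$, Eq.~\eqref{eq:total} holds with
\[
\chi'=\frac{1+|X|-(M\pi_0-1)d\,I(X\le0)}{1+D},
\]
and $E\chi'\le0$ by the choice of $M$.

Suppose next that $0\le x<x_++\delta$. Put $N_0=(1+\mu+x_++\delta)/\delta$. By Eqs.~\eqref{eq:T1} and \eqref{eq:Tplus}, Eq.~\eqref{eq:total} holds with
\[
\chi'=\frac{1+|X|+x_++\delta}{1+D}-\min\Bigl(N_0,\frac{(-\Delta h(u))_++(-\Delta h(v))_+}\gamma\Bigr).
\]
If $u\le e^{-N_0}\min(c,\delta)$ and $X>x_++2\delta$, then $u'\ge u(1-\gamma+\gamma e^{N_0})\ge ue^{\gamma N_0}$, so $-\Delta h(u)\ge\gamma N_0$. The same argument applies to $v$ when $X<x_--2\delta$. Thus $E\chi'\le0$ when $\min(u,v)$ is small. Clearly $E\chi'\le\kappa/2$ when $D$ is large.

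The remaining states lie in a fixed compact subset of $\R\times(0,\infty)^2$, on which $T$ is at most some constant $T_0$. So the right side of Eq.~\eqref{eq:total} has mean at most $-\kappa\gamma$ whenever $T>T_0$.

\textit{Step 4: the second moment.} Write the right side of Eq.~\eqref{eq:total} as $\xi_1+\xi_2$, where $\xi_2$ collects the two terms containing $R_\pm$. Then $0\le\xi_2\le2\gamma T$ and $E\xi_2\le\kappa\gamma/2$, so $E\xi_2^2\le\kappa\gamma^2T$. Also $-C\gamma\le\xi_1\le C\gamma(1+|X|)$.

For large $|X|$ we use a different bound. We have $\gamma\tilde y\le u'$ in Eq.~\eqref{eq:R}, and
\[
\Delta\log(1+D)\le\log(1+\gamma|X|)+\frac{\gamma\ell}{1+D},\qquad\rho\,\Delta\log(1+|x|)\le\rho\log(1+\lambda|X|)\le\bar\rho\log(1+\gamma|X|).
\]
The term with $\ell$ is cancelled by Eq.~\eqref{eq:cancel} in the first case of Step 3, and is bounded in the second. Hence we may take
\[
\xi=\xi_2+\min\bigl(\xi_1,\ C+C\log(1+\gamma|X|)\bigr).
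\]
The square of the minimum is at most $C\gamma\min\bigl(\gamma(1+|X|)^2,1+|X|\bigr)$. Its mean is $o(\gamma)$ by dominated convergence. This proves Eq.~\eqref{eq:drift}.

\textit{Step 5: uniformity in time.} Let $Y_k$ be the value of $(T-T_0)_+$ at time $k$, and let $E_k$ denote conditional expectation given $X_0,\ldots,X_{k-1}$. We have $Y_{k+1}\le(Y_k+\xi)_+$. Expanding squares and using Eq.~\eqref{eq:drift}, we find $\varepsilon=o(1)$ such that for all $r\ge0$,
\begin{align}
E_kY_{k+1}^2&\le Y_k^2+\varepsilon\gamma,\label{eq:Y1}\\
E_k\bigl[(Y_{k+1}+r+\kappa\gamma/2)^2I(Y_{k+1}>0)\bigr]&\le(Y_k+r)^2+\varepsilon\gamma I(r\le1)\qquad\text{on }\{Y_k>0\}.\notag
\end{align}
Iterating the second inequality gives
\begin{equation}
\label{eq:Y2}
E_k\bigl[(Y_n+\kappa\gamma(n-k)/2)^2I(Y_k>0,\ldots,Y_n>0)\bigr]\le Y_k^2+C\varepsilon.
\end{equation}
Put $k_i=n-i\lceil1/\gamma\rceil$, and let $A_i$ be the event that $Y$ has a zero in $[k_{i+1},k_i)$. Applying Eq.~\eqref{eq:Y1} from the first such zero gives $E[Y_{k_i}^2I(A_i)]\le2\varepsilon$. Now split $\{Y_n>1\}$ according to the block that contains the last zero, if there is one. By Eq.~\eqref{eq:Y2} and Markov's inequality,
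\[
P(Y_n>1)\le\sum_{i\ge0}\frac{C\varepsilon}{(1+\kappa i/2)^2}+\frac{Y_0^2+C\varepsilon}{(\kappa\gamma n/2)^2}\longrightarrow0.
\]
The same holds at the start of the window $|k-n|\le t/\gamma$. Finally, Eq.~\eqref{eq:Y1} also holds for $(Y_k-1)_+$, since $T_0$ may be replaced by $T_0+1$. Optional stopping then shows that $Y_k\le2$ throughout the window with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences we may assume $\rho\to\rho_0\in[0,\bar\rho]$. We use the martingale weak law of large numbers: for a uniformly integrable array of martingale differences, the largest of the first $L$ partial sums in absolute value is $o_P(L)$. This follows from truncation and Doob's inequality. Interpolate the iterates linearly, placing iterate $k$ at time $\gamma(k-n)$.

Suppose that $\rho_0>0$. By Lemma \ref{lem:tight}, on any bounded time interval the state lies in a fixed compact subset of $\R\times(0,\infty)^2$ with probability tending to one. There the increments are bounded by $C\gamma(1+|X_k|)$, and their conditional means are $\gamma$ times the vector field of Eq.~\eqref{eq:ode}. The martingale parts vanish by the weak law. Hence the paths are tight for locally uniform convergence, and every weak limit is concentrated on solutions of Eq.~\eqref{eq:ode}, with parameter $\rho_0$, that stay in this compact set for all time. Theorem \ref{thm:ode} identifies the limit as the equilibrium. Evaluating at time zero gives the result.

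Suppose that $\rho_0=0$, and fix $t$. Let $\tau$ be the first index $k\ge n-(t+2)/\gamma$ at which the bounds in Lemma \ref{lem:tight} fail, so that $P(\tau>n+t/\gamma)\to1$. Before $\tau$ we have $a_k\in[\alpha,1-\alpha]$ for a constant $\alpha>0$, and so $|\Qh_{k+1}|\le(1-\lambda\alpha)|\Qh_k|+\lambda|X_k|$. For $k\ge n-(t+1)/\gamma$ this yields
\[
|\Qh_k|I(k<\tau)\le C\rho^{-1}e^{-\alpha/\rho}+\lambda\sum_{i<k}(1-\lambda\alpha)^{k-1-i}|X_i|.
\]
These variables are uniformly integrable. Hence, before $\tau$, so are the increments of $\Qh_k$ divided by $\lambda$, and the increments of $u_k$, $v_k$ and $m(a_k)$ divided by $\gamma$.

Let $d_k=\Qh_k-m(a_k)$. The slope bounds on $b$ give
\[
d_{k+1}=(1-\lambda s_k)d_k+\lambda\Xi_k-\bigl(m(a_{k+1})-m(a_k)\bigr),
\]
where $\alpha\le s_k\le1$ and the $\Xi_k$ are martingale differences. Fix $r>0$. Over $\lceil r/\lambda\rceil$ steps, the partial sums of the last two terms are uniformly $o_P(1)$, by the weak law and because $\gamma/\lambda\to0$. Summation by parts gives
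\[
|d_k|\le e^{-\alpha r}|d_{k-\lceil r/\lambda\rceil}|+o_P(1)\qquad\text{on }\{k<\tau\}.
\]
Letting $r\to\infty$ and using uniform integrability, we get $E[|d_k|I(k<\tau)]\to0$ uniformly over $|k-n|\le t/\gamma$.

The conditional means of the increments of $u_k$ and $v_k$, divided by $\gamma$, are Lipschitz in $\Qh_k$. We may therefore replace $\Qh_k$ in them by $m(a_k)$. As in the first case, the paths of $(u,v)$ are tight, and their limits solve Eq.~\eqref{eq:ode} with $\rho=0$ in a fixed compact set. Theorem \ref{thm:ode} gives $(u_n,v_n)\to(u_*,v_*)$, and then $\Qh_n=m(a_n)+d_n\to Q$ in probability.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}
\label{app:clt}

\begin{proof}
Let $Z_k=(\Qh_k-Q,u_k-u_*,v_k-v_*)^T$ and write $Z_{k+1}=Z_k+\lambda S(Z_k,X_k)$. For $y$ near zero,
\[
ES(y,X)=Ay+O(|y|^2),\qquad E|S(y,X)-S(0,X)|^2\le C|y|,
\]
where the second bound uses the bounded density and the finite variance, and
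\[
A=\begin{pmatrix}-a_*p-(1-a_*)q&-a_*p&(1-a_*)q\\\rho(f_*u_*-p)&-\rho p&0\\\rho(q-f_*v_*)&0&-\rho q\end{pmatrix}.
\]
The variables
\[
\xi_0=q-I(X\le Q),\quad\xi_+=(X-Q-u_*)I(X>Q),\quad\xi_-=(Q-X-v_*)I(X\le Q)
\]
are centered and uncorrelated, with variances $pq$, $p\sigma_+^2$ and $q\sigma_-^2$. In terms of these,
\[
S(0,X)=\bigl(c_*\xi_0+a_*\xi_+-(1-a_*)\xi_-,\ \rho\xi_+,\ \rho\xi_-\bigr)^T.
\]
Eliminating the last two coordinates shows that $\det(z-A)=(z+\rho p)(z+\rho q)g(z)$, and that the first coordinate of $(z-A)^{-1}S(0,X)$ is
\begin{equation}
\label{eq:transfer}
\frac1{g(z)}\left(c_*\xi_0+\frac{a_*z}{z+\rho p}\xi_+-\frac{(1-a_*)z}{z+\rho q}\xi_-\right).
\end{equation}
For $\mathrm{Re}\,z\ge0$, both fractions in the definition of $g$ have positive real part. So all eigenvalues of $A$ have negative real part.

Consequently there are a quadratic norm $\|\cdot\|$ and constants $\kappa,r>0$ such that, for small $\lambda$, we have $\|\mathrm{Id}+\lambda A\|^2\le1-\kappa\lambda$ and
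\[
E_k\|Z_{k+1}\|^2\le(1-\kappa\lambda)\|Z_k\|^2+C\lambda^2\qquad\text{when }\|Z_k\|\le r.
\]
Put $L=\lceil\log(1/\lambda)/(\kappa\lambda)\rceil$, and let $\tau$ be the first $k\ge n-2L$ with $\|Z_k\|>r$. For part (i) set $N=0$. Optional stopping and Theorem \ref{thm:main} give
\[
P(\tau\le n+N)\le r^{-2}\Bigl(E\min(\|Z_{n-2L}\|^2,r^2)+C\lambda^2(2L+N)\Bigr)\longrightarrow0.
\]
Iterating the drift inequality gives $E[\|Z_k\|^2I(k<\tau)]\le C\lambda$ for $k\ge n-L$. For these $k$ we can therefore write, on $\{k<\tau\}$,
\begin{equation}
\label{eq:lin}
Z_{k+1}=(\mathrm{Id}+\lambda A)Z_k+\lambda\bigl(S(0,X_k)+\varepsilon_k+\delta_k\bigr),
\end{equation}
where the $\varepsilon_k$ are martingale differences with $E|\varepsilon_k|^2\le C\sqrt\lambda$, and $E|\delta_k|\le C\lambda$.

Unrolling Eq.~\eqref{eq:lin} from $n-L$ gives
\[
Z_n=\lambda\sum_{i=0}^{L-1}(\mathrm{Id}+\lambda A)^iS(0,X_{n-1-i})+O_P(\lambda^{3/4}).
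\]
By Lindeberg's theorem, $Z_n/\sqrt\lambda$ is asymptotically centered normal with covariance
\[
\int_0^\infty e^{At}\,\mathrm{Cov}(S(0,X))\,e^{A^Tt}\,dt.
\]
Plancherel's identity and Eq.~\eqref{eq:transfer} give the first diagonal entry, which proves (i).

Summing Eq.~\eqref{eq:lin} over $n\le k<n+N$ gives
\[
\frac1{\sqrt N}\sum_kZ_k=-\frac1{\sqrt N}\sum_kA^{-1}S(0,X_k)+O_P\Bigl(\frac1{\sqrt{N\lambda}}+\lambda^{1/4}+\lambda\sqrt N\Bigr).
\]
Since $g(0)=f_*c_*$, Eq.~\eqref{eq:transfer} at $z=0$ shows that the first coordinate of $-A^{-1}S(0,X)$ is $\xi_0/f_*$. This proves (ii).
\end{proof}

\end{document}
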